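# The price of zero-shot causal learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions about a new drug or policy must often be made before anyone has received it. Experiments suggest that personalized effects can be predicted in this zero-shot setting about as accurately as by estimators trained on recipients of the new intervention. However, it has not been known when this is possible, or how many past interventions it takes. Here we answer both questions for every bounded class of effect functions. Any estimator that uses an intervention's own data can be converted, using $k$ other interventions, into a zero-shot predictor whose mean squared error is larger by at most $O(\mathcal E_k/k)$. The *shattering energy* $\mathcal E_k$ measures how freely the effect on a single individual can vary across interventions. We prove a matching lower bound for every class, with no logarithmic gap. The conversion makes no assumption about confounding, sample sizes or the quality of the original estimator. As an application, we determine the minimax rate over every convex class for $n$ interventions with $m$ recipients each, known propensities and a shared control group.

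## 1 Introduction

A physician considering a newly approved drug would like to know how it will affect the patient in front of her. For an established drug she could consult an estimate of the conditional average treatment effect (CATE), fitted to earlier recipients. For the new drug she has only its attributes and the records of other drugs.

Nilforoshan et al. [1] named this problem *zero-shot causal learning*. Their method, CaML, applies a CATE estimator to each past intervention and trains one model to predict the results from intervention and patient features. Their most surprising finding was that this model matched or beat estimators trained on the test interventions themselves.

However, there is no general account of this finding. An intervention's own data may comprise millions of recipients and may be analyzed by any method. How much accuracy must be lost when those data are withheld?

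**Present work.** We call this loss the *price of novelty*, and we determine it up to universal constants for every bounded class $\mathcal F$ of effect functions. With $k$ past interventions,

$$\text{price of novelty}\;\asymp\;\mathcal E_k(\mathcal F)/k .$$

Here $\mathcal E_k$ is the squared radius of the largest box that the convex hull of the class nearly fills, when one individual is held fixed and at most $k$ interventions are varied. It does not depend on how complicated the effects are as functions of the individual.

The price is purely additive: the error of the original estimator enters with coefficient one, and there is no cross term. Consequently, the zero-shot minimax risk is within this price of the risk for an observed intervention, whatever the identification strategy. We also show when the converted estimator is strictly better than the original. Finally, we obtain the full trade-off between the numbers of interventions, recipients and controls.

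## 2 Related work

We describe the closest results here, and credit further work and techniques in Appendix B. Methods for structured or unseen treatments are developed in [1–3]. The generalization bound in [1] concerns empirical risk minimization with unbiased labels. It has no accompanying lower bound and makes no comparison with estimators that see the test intervention. We do not use it. Minimax theory for CATE [4, 5] concerns an intervention that has been observed.

The closest general tool is the optimistic rate of Srebro, Sridharan and Tewari [6]. Suppose bounded labels have mean squared error $R$ and we fit them by least squares over a convex class of Rademacher complexity $\mathfrak R_k$. Their theorem gives error $R+\tilde O(\sqrt R\,\mathfrak R_k+\mathfrak R_k^2)$. For a parametric class and fixed $R$, the excess is of order $k^{-1/2}$, whereas ours is of order $1/k$. Even $\mathfrak R_k^2$ can exceed the true price by an unbounded factor (Section 6.2).

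## 3 Background: CATE estimation for an observed intervention

Let $\mathcal X$ be a space of individuals and $\mathcal W$ a space of interventions, including a null intervention $\varnothing$. In potential-outcome notation, the CATE is

$$\tau(w,x)=\mathbb E[\,Y(w)-Y(\varnothing)\mid X=x\,].$$

Prior knowledge is a uniformly bounded class $\mathcal F$ that contains $\tau$. Every member vanishes at $w=\varnothing$. For an individual $x$, write $\mathcal F_x=\{f(\cdot,x):f\in\mathcal F\}$. We assume the usual measurability conditions throughout.

A *task* $(W,D)$ is an intervention together with all data about its recipients. There may also be shared data $D_0$, such as a control group. Given $D_0$, the training tasks and the novel task $(W',D')$ are i.i.d. from an unknown law.

A *reference estimator* is any rule that maps $(W,D,D_0)$ to an estimate $V$ of $\tau(W,x)$. It could be a doubly robust learner, an instrumental-variable method or a neural network. We assume only that $\mathbb EV^2<\infty$. In particular, $V$ may be biased.

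## 4 Zero-shot conversion

Fix an individual $x$. Applying the reference estimator to $k$ training tasks gives pairs $(W_j,V_j)$. Let $V'$ be the estimate that it would give for the novel task if $D'$ were available.

**Problem 1 (Zero-shot conversion).** *Given* $(W_1,V_1),\dots,(W_k,V_k)$ and $W'$, *produce* $\hat\tau(W',x)$ such that

$$\mathbb E\big(\hat\tau(W',x)-\tau(W',x)\big)^2\le \mathbb E\big(V'-\tau(W',x)\big)^2+\Delta. \tag{1}$$

The *price of novelty* $\Delta_k(\mathcal F)$ is the infimum of those $\Delta$ for which one procedure satisfies (1) for all $x$, all $\tau\in\mathcal F$ and all laws of $(W,V)$.

### 4.1 Shattering energy

For $\mathbf w=(w_1,\dots,w_N)$, let $K_x(\mathbf w)\subset\mathbb R^N$ be the closed convex hull of $\{(f(w_1),\dots,f(w_N)):f\in\mathcal F_x\}$. Let $\varepsilon$ be uniform on $\{\pm1\}^N$, and let $\odot$ denote the coordinatewise product. A box with center $c$ and half-sides $\gamma$ has vertices $c+\varepsilon\odot\gamma$ and Euclidean radius $\|\gamma\|$. We call it *nearly shattered* if

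$$\mathbb E\,\mathrm{dist}^2\big(c+\varepsilon\odot\gamma,\;K_x(\mathbf w)\big)\le\tfrac19\|\gamma\|^2 .$$

**Definition.** The *shattering energy* $\mathcal E_k=\mathcal E_k(\mathcal F)$ is the supremum of $\|\gamma\|^2$ over all individuals $x$, all lists of at most $k$ distinct non-null interventions, and all nearly shattered boxes on those lists.

### 4.2 The algorithm

We maintain two predictors. The first, $y(w,v)$, may look at the query's own estimate $v$. The second, $h(w)$, may not. The first phase absorbs the reference estimator into $y$, using batches of growing size. The second phase pulls $y$ and $h$ together, using batches of shrinking size, until little is lost by discarding $y$.

> **Algorithm 1**
>
> Let $T\ge0$ be the largest integer with $8((4/3)^T-1)\le k$, and let $N_t=\lceil(4/3)^t\rceil$.
>
> 1. Set $y(w,v)=h(w)=f_0(w)$ for some $f_0\in\mathcal F_x$.
> 2. For $t=1,\dots,T$: $\ (y,h)\leftarrow\mathrm{Step}(\tfrac23y+\tfrac13v,\ h,\ N_t,\ 1)$.
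> 3. For $i=0,\dots,T-1$: $\ (y,h)\leftarrow\mathrm{Step}(y,\ h,\ N_{T-i},\ (3/2)^i)$.
> 4. Return $\hat\tau(\cdot,x)=h$.
>
> **Step**$(y,h,N,s)$. Take $N-1$ unused training pairs. Given a query $(w,v)$, append it as the $N$-th pair. Let $\mathbf y,\mathbf h\in\mathbb R^N$ be the values of $y,h$ on these pairs, and let $\Pi$ be the Euclidean projection onto $K_x(\mathbf w)$. Put
> $$a(\varepsilon)=\Pi\big(\mathbf h+s(1+\varepsilon)\odot(\mathbf y-\mathbf h)\big),\qquad g(\varepsilon)=\mathbf h+\tfrac1s\big(a(\varepsilon)-\mathbf h\big).$$
> Return the functions $y'(w,v)=\mathbb E_\varepsilon\, g_N$ and $h'(w)=\mathbb E_\varepsilon[g_N\mid\varepsilon_N=-1]$.

A step hides a random half of the residuals, amplifies the rest, fits them by least squares and moves part of the way to the fit. When $\varepsilon_N=-1$ the query's residual is hidden, so $h'$ does not depend on $v$.

## 5 Theoretical analysis

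Our main theorem determines the price of novelty.

**Theorem 1.** *For every class $\mathcal F$ and every $k\ge1$,*

$$\frac1{18}\,\frac{\mathcal E_k}{k}\;\le\;\Delta_k(\mathcal F)\;\le\;3500\,\frac{\mathcal E_k}{k}.$$

*Algorithm 1 attains the upper bound.*

The proof is in Appendix A. It has two ingredients. The first is a geometric inequality that bounds, in terms of $\mathcal E_k$, how strongly fitted values can respond to their own labels. The second is a potential argument that removes this response while keeping the coefficient of the original error equal to one. We have not optimized the constants.

The same algorithm also averages out noise. Let $\bar V=\mathbb E[V\mid W,D_0]$. The reference error is $b^2+\sigma^2$, where $b^2=\mathbb E(\bar V-\tau(W,x))^2$ and $\sigma^2=\mathbb E(V-\bar V)^2$. Define the one-individual Rademacher complexity

$$\mathfrak R_k=\sup_{x,w_1,\dots,w_k}\ \frac1k\,\mathbb E\sup_{f\in\mathcal F_x}\sum_{j=1}^k\varepsilon_jf(w_j).$$

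**Theorem 2.** *The mean squared error of Algorithm 1 is at most $b^2+54\,\sigma\mathfrak R_k+3500\,\mathcal E_k/k$.*

Since $\mathcal E_k\le18k\mathfrak R_k^2$ (Proposition 5), the zero-shot predictor is strictly better than the reference estimator whenever $\sigma>280\,\mathfrak R_k$.

Next, consider any statistical model for the data in which $\tau\in\mathcal F$. Average the squared error over a test individual drawn independently from a target population. Let $Z_n$ be the minimax risk for a novel intervention, given $n$ tasks. Let $S_n$ be the minimax risk for the $n$-th *observed* intervention, given $n$ tasks.

**Corollary 3.** *In every such model, for $1\le k\le n$,*

$$S_{n+1}\le Z_n\le S_{n-k+1}+3500\,\mathcal E_k/k .$$

*Proof.* An estimator may ignore the data of the last task, which gives the first inequality. For the second, add $n-k$ tasks to $D_0$. Any estimator for the last of $n-k+1$ tasks is then a reference estimator. Apply Theorem 1 with the other $k$ tasks and integrate over $x$. ∎

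In particular, suppose that $S_n$ is regularly varying and $\mathcal E_n/n=o(S_n)$. Taking $k$ to be a small fraction of $n$ gives $Z_n/S_n\to1$. Withholding the intervention's own data then leaves even the leading constant unchanged.

Finally, we compute the whole risk for a sampling scheme with a shared control group, as used in [1]. Draw $W_1,\dots,W_n$ from an unknown law $P_W$. Intervention $W_j$ has $m$ independent recipients $X_{ji}\sim P_{W_j}$, and there are $m_0$ independent controls $X_{0i}\sim P_{\rm c}$. The outcomes are

$$Y_{ji}=\mu(X_{ji})+\tau(W_j,X_{ji})+\xi_{ji},\qquad Y_{0i}=\mu(X_{0i})+\xi_{0i},$$

with independent standard Gaussian noise. The *design* consists of these covariate laws and a target population $P$. It is known, and it satisfies overlap: the weights $\rho_w=dP/dP_w$ and $\rho_{\rm c}=dP/dP_{\rm c}$ exist and are at most $\kappa$.

We let $\mu$ and $\tau$ be arbitrary functions with values in $[-1,1]$, so the class may be misspecified. Fix a constant $A\ge66$. With norms in $L_2(P_W\times P)$, set

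$$Z(n,m,m_0)=\sup_{\rm design}\ \inf_{\hat\tau}\ \sup_{P_W,\mu,\tau}\Big\{\mathbb E\|\hat\tau-\tau\|^2-A\inf_{f\in\mathcal F}\|f-\tau\|^2\Big\}.$$

For a law $\nu$, let $H_\nu(\eta)$ be the local entropy of $\mathcal F$ in $L_2(\nu)$. This is the logarithm of the largest size of a subset of $\mathcal F$ that has pairwise distances greater than $\eta$ and lies within $2\eta$ of some member of $\mathcal F$. Define

$$r_\nu(N)=\sup_{\eta>0}\min\Big\{\eta^2,\frac{H_\nu(\eta)}N\Big\},\qquad r_{\rm all}=\sup_{P_W,P}r_{P_W\times P},\qquad r_{\rm one}=\sup_{w,P}r_{\delta_w\times P}.$$

These are the classical rates of regression with $N$ i.i.d. observations [7, 8], for all interventions jointly and for one intervention.

**Theorem 4.** *Let $\mathcal F$ be convex with values in $[-1,1]$. With constants depending only on $\kappa$ and $A$,*

$$Z(n,m,m_0)\;\asymp\;\frac{\mathcal E_n}{n}+r_{\rm all}(nm)+r_{\rm one}(m_0).$$

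*If $\tau$ is required to lie in $\mathcal F$, the lower bound holds with $\mathcal E_n$ replaced by $\sup_t t^2\min\{n,\mathrm{fat}_t\}$.*

Here $\mathrm{fat}_t$ is the largest fat-shattering dimension, with margin $\pm t$, among the classes $\mathcal F_x$. The proof is in Appendix C.

## 6 Examples

The following bounds, proved in Appendix A.5, make the shattering energy easy to evaluate.

**Proposition 5.**

*(a) For every class, $\ \sup_t t^2\min\{k,\mathrm{fat}_t\}\le\mathcal E_k\le18k\,\mathfrak R_k^2$.*

*(b) Let the non-null interventions form a metric space of diameter at most 1, and let each $\mathcal F_x$ consist of all 1-Lipschitz functions from it to $[-1,1]$. Then $\mathcal E_k\asymp1+\sup\sum_j\ell_j^2$. The supremum is over sets of between 2 and $k$ points, and $\ell_j$ is the distance from the $j$-th point to its nearest neighbor in the set.*

### 6.1 Setting 1: Embedded interventions

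Let $\tau(w,x)=\langle\theta(x),\varphi(w)\rangle$, where $\varphi$ is a known embedding and both vectors have norm at most 1. Then $\mathfrak R_k\le k^{-1/2}$, so the price is $O(1/k)$. This holds in any embedding dimension and for a completely arbitrary function $\theta$.

The architecture of [1] encodes the individual and the intervention separately and then fuses the two codes. For fixed $x$, the individual's code is just a vector of parameters. The price is therefore bounded independently of the individual encoder and of the number of patient features.

### 6.2 Setting 2: Smooth effects

Let the non-null interventions be $[0,1]^{d_w}$ and let $\mathcal X=[0,1]^{d_x}$. Fix $0<\alpha,\beta\le1$. Let $\mathcal F$ consist of the functions into $[-1,1]$ satisfying

$$|f(w,x)-f(w',x')|\le\|w-w'\|_\infty^\alpha+\|x-x'\|_\infty^\beta .$$

Put $p=d_w/\alpha$ and $q=d_x/\beta$. Apply Proposition 5(b) with the metric $\|w-w'\|_\infty^\alpha$. The open cubes of side $\ell_j^{1/\alpha}$ centered at the points are disjoint, so $\sum_j\ell_j^p\le2^{d_w}$. Hölder's inequality gives $\mathcal E_k\lesssim k^{\max\{0,1-2/p\}}$. Since $\mathrm{fat}_t\gtrsim t^{-p}$ for small $t$, the lower bound in part (a) matches. Hence

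$$\Delta_k\asymp k^{-\min\{1,\,2/p\}} .$$

For Lipschitz functions on the square this is $1/k$. In that case $\mathfrak R_k^2\gtrsim(\log k)/k$, because the optimal matching of two uniform samples costs order $\sqrt{k\log k}$ [9]. Thus Rademacher complexity does not characterize the price.

The standard entropy orders $\eta^{-p-q}$ and $\eta^{-q}$ [10] now turn Theorem 4 into

$$Z(n,m,m_0)\asymp n^{-\min\{1,\,2/p\}}+(nm)^{-2/(2+p+q)}+m_0^{-2/(2+q)} .$$

The same rate holds in the well-specified model.

### 6.3 Key findings

*Novelty and patient complexity have separate costs.* The first term of the rate involves only $p$. Complexity in $x$ is paid for by the total number of recipients and by the controls.

*Recipients have a saturation point.* For $p\ge2$, increasing $m$ beyond $n^{(2+q)/p}$ does not improve the rate.

*One control group suffices.* The third term is the rate for a single intervention, although the controls are reused $n$ times and the baseline $\mu$ is arbitrary.

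## 7 Conclusion

In mean squared error, an intervention's own data are worth at most a constant times $\mathcal E_k/k$, and for every class there are cases in which they are worth that much. This gives a general condition under which zero-shot predictors can match estimators trained on the target intervention.

The results hold in expectation and require the novel intervention to come from the same distribution as the earlier ones. They do not cover extrapolation from single drugs to pairs. We make no claim of computational efficiency, and Theorem 4, unlike Theorems 1 and 2, assumes a known design.

**Societal impacts.** The guarantee is relative to the reference estimator, so confounding bias can carry over to the zero-shot predictions. It holds separately for every individual, but only on average over interventions. It does not certify the safety of any particular new drug.

## Appendix A. Shattering energy and proof of Theorems 1 and 2

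### A.1 Problem setup and assumptions

Fix $x$ and condition on $D_0$, so that the pairs $(W,V)$ are i.i.d. Write $K=K_x$ and $\mathcal E=\mathcal E_k$. For a random vector, write $\mathrm{Var}(a)=\mathbb E\|a-\mathbb Ea\|^2$.

Every map $a:\{\pm1\}^N\to\mathbb R^N$ has an orthogonal decomposition

$$a(\varepsilon)=\bar a+\varepsilon\odot\delta+z(\varepsilon),\qquad \bar a=\mathbb Ea,\quad \delta_j=\mathbb E[\varepsilon_ja_j]. \tag{2}$$

In particular, $\mathrm{Var}(a)=\|\delta\|^2+\mathbb E\|z\|^2$.

Suppose that the box $(c,\gamma)$ is nearly shattered, and let $a(\varepsilon)$ be the projection of $c+\varepsilon\odot\gamma$ onto $K(\mathbf w)$. Orthogonality gives $\|\bar a-c\|^2+\|\delta-\gamma\|^2+\mathbb E\|z\|^2\le\frac19\|\gamma\|^2$. Therefore

$$\|\delta\|\ge\tfrac23\|\gamma\|,\qquad \mathbb E\|z\|^2\le\tfrac19\|\gamma\|^2. \tag{3}$$

### A.2 Formal theorem statement

**Theorem 6.** *Let $\bar V=\mathbb E[V\mid W]$ and $\sigma^2=\mathbb E(V-\bar V)^2$. For every $f\in\mathcal F_x$, the output $h$ of Algorithm 1 satisfies*

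$$\mathbb E\big(h(W')-f(W')\big)^2\le\mathbb E\big(\bar V-f(W)\big)^2+\min\{\sigma^2,\ 54\,\sigma\mathfrak R_k\}+3500\,\mathcal E/k .$$

Take $f=\tau(\cdot,x)$ and average over $D_0$, using Jensen's inequality for $\sigma$. This gives the upper bound in Theorem 1, and Theorem 2.

### A.3 Proof of the main theorem

We first show that the part of a map that responds to its own signs yields a box close to $K$.

**Lemma 7 (Thinning).** *Let $a:\{\pm1\}^N\to K(\mathbf w)$ have decomposition (2). For every $\pi\in(0,1]$ there is $S\subset\{1,\dots,N\}$ such that*

$$\|\delta_S\|^2-\frac1\pi\,\mathbb E\,\mathrm{dist}^2\big(\bar a_S+\varepsilon_S\odot\delta_S,\ K(\mathbf w_S)\big)\ \ge\ \pi\big(\|\delta\|^2-\mathbb E\|z\|^2\big).$$

*Proof.* By convexity, $\mathbb E[a_S\mid\varepsilon_S]\in K(\mathbf w_S)$. The expected squared distance is therefore at most $\sum_{j\in S}\mathbb E\big(\mathbb E[z_j\mid\varepsilon_S]\big)^2$.

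Expand $z_j=\sum_I\hat z_j(I)\prod_{i\in I}\varepsilon_i$. By (2), the coefficients with $I\subset\{j\}$ vanish. The last sum equals the sum of $\hat z_j(I)^2$ over the pairs with $I\cup\{j\}\subset S$.

Put each index in $S$ independently with probability $\pi$. Each such pair survives with probability at most $\pi^2$, while $\|\delta_S\|^2$ has mean $\pi\|\delta\|^2$. So the inequality holds on average over $S$. ∎

**Lemma 8 (Self-influence).** *Let $N\le k$ and let $\mathbf w$ be any list of $N$ interventions, possibly with repetitions. Every map $a:\{\pm1\}^N\to K(\mathbf w)$ satisfies*

$$2\|\delta\|^2\le\mathrm{Var}(a)+9\,\mathcal E .$$

*Proof.* We bound $\sum_j(2\delta_j^2-\mathrm{Var}\,a_j)$. Null interventions contribute zero. If an intervention occurs at a set $J$ of at least two indices, then the $a_j$ with $j\in J$ are the same random variable. By Bessel's inequality, $\sum_{j\in J}\delta_j^2$ is at most its variance, so $J$ contributes at most zero.

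Delete all these indices and average the remaining coordinates over the deleted signs. This keeps the map in $K$, preserves the remaining $\delta_j$ and does not increase variances. We may thus assume that the interventions are distinct and non-null.

The sum equals $\|\delta\|^2-\mathbb E\|z\|^2$. If it is positive, Lemma 7 with $\pi=1/9$ gives a nearly shattered box whose squared radius is at least one ninth of it. ∎

The next lemma is deterministic and describes one step.

**Lemma 9 (One step).** *Let $N\le k$ and $s\ge1$, and define $a,g$ from $\mathbf y,\mathbf h$ as in* Step. *Put $\mathbf y'_j=\mathbb Eg_j$ and $\mathbf h'_j=\mathbb E[g_j\mid\varepsilon_j=-1]$. For every $\mathbf f\in K(\mathbf w)$ and every decomposition $\mathbf y=\mathbf y^\circ+\zeta$,*

$$\|\mathbf y'-\mathbf f\|^2+3s\|\mathbf y'-\mathbf h'\|^2\le\|\mathbf y^\circ-\mathbf f\|^2+(2s-1)\|\mathbf y^\circ-\mathbf h\|^2+\frac{18\,\mathcal E}s+\Gamma,$$

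*where $\Gamma=2\,\mathbb E_\varepsilon\sup_{\mathbf f'\in K(\mathbf w)}\langle(1+\varepsilon)\odot\zeta,\ \mathbf f'-\mathbf f\rangle$.*

*Proof.* Let $r=\mathbf y^\circ-\mathbf h$ and $r'=\mathbf y'-\mathbf h'$. Then $r'_j=\mathbb E[\varepsilon_jg_j]$, so $r'=\delta/s$, where $\delta$ comes from the decomposition (2) of $a$. Put

$$u=\mathbf h+(1+\varepsilon)\odot(\mathbf y-\mathbf h)=\mathbf y^\circ+\varepsilon\odot r+(1+\varepsilon)\odot\zeta .$$

The point $a=\mathbf h+s(g-\mathbf h)$ is the projection of $\mathbf h+s(u-\mathbf h)$ onto a convex set containing $\mathbf f$. Hence $\langle u-g,\mathbf f-a\rangle\le0$. Since $\mathbf f-a=(\mathbf f-g)+(s-1)(\mathbf h-g)$, this reads

$$\langle\mathbf y^\circ-g,\mathbf f-g\rangle+(s-1)\langle\mathbf y^\circ-g,\mathbf h-g\rangle\le\langle u-\mathbf y^\circ,\ a-\mathbf f\rangle .$$

Double both sides, write the inner products on the left in terms of squared distances, and average over $\varepsilon$. Using $\mathbb E\langle\varepsilon\odot r,a-\mathbf f\rangle=s\langle r,r'\rangle$, we obtain

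$$\mathbb E\big[\|g-\mathbf f\|^2+(s-1)\|g-\mathbf h\|^2+s\|g-\mathbf y^\circ\|^2\big]\le\|\mathbf y^\circ-\mathbf f\|^2+(s-1)\|r\|^2+2s\langle r,r'\rangle+\Gamma .$$

The left side is at least $\|\mathbf y'-\mathbf f\|^2+2s\,\mathrm{Var}(g)$. By Lemma 8,

$$\mathrm{Var}(g)=\mathrm{Var}(a)/s^2\ge2\|r'\|^2-9\,\mathcal E/s^2 .$$

The bound $2\langle r,r'\rangle\le\|r\|^2+\|r'\|^2$ finishes the proof. ∎

To control $\Gamma$ we use a standard comparison between weighted and unweighted Rademacher averages.

**Lemma 10.** *For $N\le k$ and $r\in\mathbb R^N$, $\ \mathbb E\sup_{a\in K(\mathbf w)}\langle\varepsilon\odot r,a\rangle\le\sqrt{8k}\,\mathfrak R_k\|r\|$.*

*Proof.* Assume $\|r\|=1$. Let $\Sigma_j$ be a sum of $\lceil kr_j^2\rceil$ independent signs. At most $2k$ signs are used. Adding further signed terms cannot decrease an expected supremum, so splitting into two groups of $k$ gives $\mathbb E\sup_a\sum_j\Sigma_ja_j\le2k\mathfrak R_k$.

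The function $t\mapsto\mathbb E\sup_a\langle\varepsilon\odot t,a\rangle$ is convex and even in each coordinate, hence nondecreasing in each $|t_j|$. Khintchine's inequality gives $\mathbb E|\Sigma_j|\ge|r_j|\sqrt{k/2}$. By symmetry and Jensen's inequality,

$$\mathbb E\sup_a\sum_j\Sigma_ja_j\ge\sqrt{k/2}\ \mathbb E\sup_a\langle\varepsilon\odot r,a\rangle .\qquad∎$$

*Proof of Theorem 6.* Put $\omega=(3/4)^T$. The algorithm uses at most $2\sum_{t=1}^T(4/3)^t=8((4/3)^T-1)\le k$ pairs. If $T\ge1$, then $N_T\le(4/3)^T+1\le k$. Maximality of $T$ gives $\omega\le32/(3k)$.

For a single intervention $w$, the interval $K(w)$ is itself a box, so its squared length is at most $4\mathcal E$. Each update of $h(w)$ is a convex combination of points of $K(w)$. Thus $(h-f)^2\le4\mathcal E$ at all times.

Define the potential

$$\mathcal P_\lambda(y,h)=\mathbb E\big(y(W,V)-f(W)\big)^2+\lambda\,\mathbb E\big(y(W,V)-h(W)\big)^2,$$

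where the expectation is over the training pairs and a fresh pair $(W,V)$.

Given the earlier batches, the current batch and the fresh query are i.i.d. The vectors in Lemma 9 are equivariant under permutations of these $N$ pairs, so all $N$ coordinates contribute equally in expectation. Taking $\zeta=0$ and dividing by $N$ gives

$$\mathcal P_{3s}(y',h')\le\mathcal P_{2s-1}(y,h)+\frac{18\,\mathcal E}{sN}. \tag{4}$$

*First phase.* For real numbers $y,v,f,h$ and $y^+=\frac23y+\frac13v$,

$$(y^+-f)^2=\tfrac23(y-f)^2+\tfrac13(v-f)^2-\tfrac29(y-v)^2,$$

$$(y^+-h)^2\le2(y-h)^2+\tfrac29(y-v)^2 .$$

Let $R=\mathbb E(V-f(W))^2$. Adding the two lines gives

$$\mathcal P_1(y^+,h)\le\tfrac13R+\tfrac23\mathcal P_3(y,h). \tag{5}$$

Let $Q_t$ be the value of $\mathcal P_3$ after round $t$. Then $Q_0\le4\mathcal E$, and (4) and (5) give

$$Q_t-R\le\tfrac23(Q_{t-1}-R)+18\,\mathcal E\,(3/4)^t. \tag{6}$$

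By induction, $Q_t\le R+162\,\mathcal E\,(3/4)^t$.

*Second phase.* Let $s_i=(3/2)^i$. The weight $3s_i$ produced by one application of (4) exceeds the weight $2s_{i+1}-1$ required by the next. The inequalities therefore chain, at total cost

$$\sum_{i=0}^{T-1}\frac{18\,\mathcal E}{s_iN_{T-i}}\le18\,\mathcal E\omega\sum_{i\ge0}(8/9)^i=162\,\mathcal E\omega .$$

At the end, $\mathcal P_\Lambda(y,h)\le R+324\,\mathcal E\omega$, where $\Lambda=2(3/2)^T\ge2/\omega$.

*Discarding $y$.* By Cauchy–Schwarz and the bound $(h-f)^2\le4\mathcal E$,

$$\mathbb E(h-f)^2\le\min\{4\mathcal E,\ (1+1/\Lambda)\mathcal P_\Lambda\}\le\mathcal P_\Lambda+4\mathcal E/\Lambda\le R+326\,\mathcal E\omega .$$

This is at most $R+3500\,\mathcal E/k$. Since $R=\mathbb E(\bar V-f)^2+\sigma^2$, the first bound follows.

*Averaging out noise.* In the first phase, apply Lemma 9 instead with $y^\circ=\frac23y+\frac13\bar V$ and $\zeta_j=\frac13(V_j-\bar V_j)$. Then (6) holds with $R$ replaced by $\mathbb E(\bar V-f)^2$ and with an extra term $\mathbb E\Gamma/N_t$.

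Given the interventions, the variables $(1+\varepsilon_j)\zeta_j$ are independent and centered. Their unconditional second moment is $2\sigma^2/9$. Subtracting a conditionally independent copy makes them symmetric and does not decrease the expected supremum. Lemma 10 then gives

$$\mathbb E\Gamma/N_t\le\tfrac43\,\sigma\mathfrak R_k\sqrt{8k/N_t}.$$

The extra terms contribute to $Q_T$ at most

$$\tfrac43\,\sigma\mathfrak R_k\sqrt{8k\omega}\ \sum_{i\ge0}\Big(\tfrac23\sqrt{4/3}\Big)^i\le54\,\sigma\mathfrak R_k .$$

The rest of the argument is unchanged. ∎

### A.4 Proof of the lower bound in Theorem 1

Take an individual $x$ and a nearly shattered box $(c,\gamma)$ on $w_1,\dots,w_N$, with $N\le k$. Let $a(\varepsilon)$ be as in (3). Give each $w_j$ probability $1/(4k)$, and give the remaining mass to $\varnothing$. For each $\varepsilon$, define a law of $(W,V)$ by setting $V=c_j+\varepsilon_j\gamma_j$ at $w_j$ and $V=0$ at $\varnothing$.

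Suppose that a procedure satisfies (1). For a fixed law, the difference between its error and that of $V$ is an affine function of the vector $(\tau(w_j,x))_j$. Hence (1) extends to every vector in $K(\mathbf w)$, and in particular to $a(\varepsilon)$.

Average over $\varepsilon$. The error of $V$ is at most $\frac1{4k}\cdot\frac19\|\gamma\|^2$. Each $w_j$ is absent from the training sample with probability at least $3/4$, independently of $\varepsilon$. On that event the prediction $\hat\tau_j$ at $w_j$ is independent of $\varepsilon_j$. Conditionally on the event,

$$\mathbb E(a_j-\hat\tau_j)^2\ge\big(\mathbb E[\varepsilon_j(a_j-\hat\tau_j)]\big)^2=\delta_j^2 .$$

By (3), $\Delta\ge\frac1{4k}\big(\frac34\cdot\frac49-\frac19\big)\|\gamma\|^2=\|\gamma\|^2/(18k)$. Take the supremum over boxes. ∎

### A.5 Proof of Proposition 5

(a) Suppose that $\mathcal F_x$ shatters $N\le k$ points around $c$ with margin $t$. In each direction $v$, the convex hull of the $2^N$ witnesses has support function at least $\langle v,c\rangle+t\|v\|_1$. It therefore contains $c+[-t,t]^N$, and $\mathcal E_k\ge Nt^2$.

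Conversely, for a nearly shattered box, $\|\delta-\gamma\|\le\frac13\|\gamma\|$. By Lemma 10,

$$\tfrac23\|\gamma\|^2\le\langle\gamma,\delta\rangle=\mathbb E\langle\varepsilon\odot\gamma,a(\varepsilon)\rangle\le\sqrt{8k}\,\mathfrak R_k\|\gamma\| .$$

(b) A single point gives $\mathcal E_k\ge1$. Any assignment of values $\pm\ell_j/2$ is 1-Lipschitz and extends to the whole space, so $\mathcal E_k\ge\frac14\sum_j\ell_j^2$.

For the converse, take a nearly shattered box. If $N=1$, then $\frac23|\gamma|\le|\delta|\le1$. Otherwise, let $j'$ be a nearest neighbor of $j$. Since $|a_j-a_{j'}|\le\ell_j$ and $\mathbb E[\varepsilon_ja_{j'}]=\mathbb E[\varepsilon_jz_{j'}]$, we have $|\delta_j|\le\ell_j+|\mathbb E[\varepsilon_jz_{j'}]|$. Bessel's inequality gives $\sum_j(\mathbb E[\varepsilon_jz_{j'}])^2\le\mathbb E\|z\|^2$. By (3), $\frac23\|\gamma\|\le\|\ell\|+\frac13\|\gamma\|$, so $\|\gamma\|\le3\|\ell\|$. ∎

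## Appendix B. Extended related work

**Learning across tasks.** Dimensions that freeze all but one coordinate characterize learning and uniform estimation of binary classes in product spaces [11–13]. The classes $\mathcal F_x$ are slices in this sense. Dwork, Hu and Shao [14] determine, up to logarithms, how many domains are needed to keep the error below a threshold on most new domains. Saturation in the number of observations per task is familiar from functional data analysis [15]. Smoothing across experiments is studied for policy learning in [16]. Problem 1 can also be read as distillation with privileged information [17], in which the intervention's own data are the privileged part.

**Techniques.** Leave-one-out prediction with the query included in the sample is central to [18]. Giving the query a placeholder label appears in linear regression [19]. Averaging over random subsamples is bagging, which is optimal for realizable classification [20]. Sharp agnostic classification bounds are proved in [21]. The damped update resembles a Frank–Wolfe step. Random restriction to suppress off-diagonal terms, as in Lemma 7, is used by Bourgain and Tzafriri [22]. Shattering energy is a weighted and approximate relative of the cube-containment dimension studied in [23]. Lemmas 11 and 12 below are standard local-entropy arguments [7, 8], included for completeness.

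## Appendix C. Proof of Theorem 4

### C.1 Lower bound

**Lemma 11.** *Let $\mathcal F$ be convex. Suppose that an experiment indexed by $f\in\mathcal F$ has Kullback–Leibler divergences at most $N\|f-f'\|_\nu^2/2$. Then its minimax squared $L_2(\nu)$ risk is at least $r_\nu(N)/1600$.*

*Proof.* Take $M\ge2$ functions as in the definition of $H_\nu(\eta)$. Put $t^2=\min\{\eta^2,\log M/(100N)\}$ and shrink the functions toward their center by the factor $t/\eta$. Their distances now lie in $(t,4t]$, and their divergences are at most $0.08\log M$. Every test errs with probability at least $1/4$, by Fano's inequality if $M\ge3$ and by Pinsker's inequality if $M=2$. The risk is therefore at least $t^2/16$. ∎

We use randomized designs, with $P_w=P_{\rm c}=P$, and prove each term separately.

*Recipients.* Take $\mu=0$ and $\tau\in\mathcal F$. The divergence is $nm\|\tau-\tau'\|^2/2$, so Lemma 11 gives the term $r_{\rm all}(nm)$.

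*Controls.* Let $P_W$ be a point mass at $w$, and take $\tau\in\mathcal F$ and $\mu=-\tau(w,\cdot)$. The recipients' outcomes are pure noise and the divergence is $m_0\|\tau-\tau'\|^2/2$. This gives the term $r_{\rm one}(m_0)$.

*Interventions.* Take a nearly shattered box $(c,\gamma)$ on at most $n$ interventions, for an individual $x$. Apply Lemma 7 to the map in (3), with $\pi=1/(2A)$. We obtain $S$ such that

$$\|\delta_S\|^2-2A\,\mathbb E\,\mathrm{dist}^2\big(\bar a_S+\varepsilon_S\odot\delta_S,\ K(\mathbf w_S)\big)\ge\|\gamma\|^2/(6A).$$

Let $P$ be the point mass at $x$ and let $\mu=0$. Give each $w_j$ with $j\in S$ probability $1/(4n)$, and give the rest to $\varnothing$. Set $\tau(w_j,x)=\bar a_j+\varepsilon_j\delta_j$. This equals $\mathbb E[a_j\mid\varepsilon_j]$, so it lies in $[-1,1]$.

As in Appendix A.4, the risk averaged over $\varepsilon$ is at least $\frac1{4n}\cdot\frac34\|\delta_S\|^2$. Since $\mathcal F$ is convex, the approximation error is $\frac1{4n}$ times the squared distance above. Hence $Z\ge\|\gamma\|^2/(48An)$, which gives the term $\mathcal E_n/n$.

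In the well-specified model, use the boxes from Appendix A.5(a) instead. Their vertices are realized by members of $\mathcal F$, and the same argument gives risk at least $\frac3{16n}t^2\min\{n,\mathrm{fat}_t\}$. ∎

### C.2 Upper bound

Call a set *$t$-separated* if its pairwise distances exceed $t$.

**Lemma 12.** *Let $r=r_\nu(N)$, and let $\eta,\lambda>0$ satisfy $\eta^2>r$ and $\lambda\eta^2\ge32Nr$. Let $\mathcal N\subset\mathcal F$ be $2\eta$-separated in $L_2(\nu)$, and let $f^\circ\in\mathcal N$. Then $\mathcal N$ is finite. If random variables $U_f$ satisfy $\mathbb Ee^{\lambda U_f}\le e^{-\lambda\|f-f^\circ\|_\nu^2/32}$ for $f\in\mathcal N$, then $\mathbb E\max_fU_f\le\eta^2/32$.*

*Proof.* For $t\ge\eta$ we have $H_\nu(t)\le Nr$. So every ball of radius $2t$ in $\mathcal F$ is covered by at most $e^{Nr}$ balls of radius $t$ centered in $\mathcal F$. Iterating, at most $e^{lNr}$ points of $\mathcal N$ lie within $2^l\eta$ of $f^\circ$. Thus $\mathcal N$ is finite.

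If $Nr<\log2$, each cover consists of one ball, so $\mathcal N=\{f^\circ\}$ and $\mathbb EU_{f^\circ}\le0$. Otherwise, summing over dyadic shells gives

$$\sum_f\mathbb Ee^{\lambda U_f}\le1+\sum_{l\ge1}e^{Nr(l+1-4^l)}\le2 .$$

Hence $\mathbb E\max_fU_f\le(\log2)/\lambda\le Nr/\lambda\le\eta^2/32$. ∎

We construct a reference estimator and then convert it. Assume that $\mathcal F$ has at least two members, since otherwise there is nothing to estimate.

*The estimator for observed interventions.* Condition on $n'$ observed interventions. Write $f_j=f(W_j,\cdot)$ and $\|f\|_*^2=\frac1{n'}\sum_j\|f_j\|_P^2$. With $\xi$ standard Gaussian, put

$$C_1=\tfrac12\,\mathbb E\big[(2+|\xi|)^2e^{2+|\xi|}\big],\qquad \eta^2=4096\,C_1\kappa\,\big(r_{\rm all}(n'm)+r_{\rm one}(m_0)\big).$$

Let $\mathcal N$ be a maximal $8\eta$-separated subset of $\mathcal F$ in $\|\cdot\|_*$. For each $j$, let $\mathcal N_j$ be a maximal $2\eta$-separated subset of $\{f_j:f\in\mathcal F\}$ in $L_2(P)$.

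For $f\in\mathcal N$, form $\tilde f$ by rounding each $f_j$ to a nearest point of $\mathcal N_j$. Then $\|\tilde f-f\|_*\le2\eta$, so rounding shrinks distances within $\mathcal N$ by at most a factor of two. This second rounding is what allows the controls to be reused at the single-intervention rate.

Define

$$\hat L(g)=\frac1{n'm}\sum_{j,i}\rho_{W_j}(X_{ji})Y_{ji}\,g_j(X_{ji})-\frac1{n'm_0}\sum_{j,i}\rho_{\rm c}(X_{0i})Y_{0i}\,g_j(X_{0i}).$$

The baseline cancels in expectation, so $\mathbb E\hat L(g)=\langle g,\tau\rangle_*$. Write the centered version as $G_1(g)-\frac1{n'}\sum_jG_0(g_j)$, where $G_1$ is the centered average over recipients and $G_0$ is the centered average over controls. Let $\hat f$ minimize $\|g\|_*^2-2\hat L(g)$ over $g\in\{\tilde f:f\in\mathcal N\}$.

*Its error.* Fix $f^*\in\mathcal F$ and choose $f^\circ\in\mathcal N$ within $8\eta$ of it. Put $g=\hat f-\tilde f^\circ$ and $B=\|\tilde f^\circ-\tau\|_*$, so that $B\le10\eta+\|f^*-\tau\|_*$. Optimality of $\hat f$ gives

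$$\|\hat f-\tau\|_*^2\le B^2+2\big(\hat L(g)-\langle g,\tau\rangle_*\big).$$

Combining this with $\|g\|_*^2\le2\|\hat f-\tau\|_*^2+2B^2$, we get

$$\tfrac12\|g\|_*^2\le4B^2+\Big[4G_1(g)-\tfrac14\|g\|_*^2\Big]+\frac1{n'}\sum_j\Big[-4G_0(g_j)-\tfrac14\|g_j\|_P^2\Big]. \tag{7}$$

Consider one summand $\psi=\rho(X)Y\phi(X)$, with $\phi$ fixed and $|\phi|\le2$. We have $|Y|\le2+|\xi|$ and $\mathbb E[\rho^2\phi^2]\le\kappa\|\phi\|_P^2$. The inequality $e^u\le1+u+\frac12u^2e^{|u|}$ gives

$$\log\mathbb Ee^{t(\psi-\mathbb E\psi)}\le C_1\kappa t^2\|\phi\|_P^2\qquad\text{for }|t|\le1/(2\kappa).$$

Take $\lambda=N/(128C_1\kappa)$, with $N=n'm$ for the first bracket in (7) and $N=m_0$ for the others. By independence, a bracket $U$ evaluated at a fixed function $\phi$ satisfies $\mathbb Ee^{\lambda U}\le e^{-\lambda\|\phi\|^2/8}$, in the corresponding norm.

Apply Lemma 12 to the first bracket with the net $\mathcal N$, using $\|\tilde f-\tilde f^\circ\|_*\ge\frac12\|f-f^\circ\|_*$. Apply it to the $j$-th control bracket with the net $\mathcal N_j$. Each bracket in (7) has expectation at most $\eta^2/32$, so $\mathbb E\|g\|_*^2\le8B^2+\eta^2/8$. Since $\|\hat f-f^*\|_*\le\|g\|_*+10\eta$,

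$$\mathbb E\|\hat f-f^*\|_*^2\le32\|f^*-\tau\|_*^2+C\eta^2 \tag{8}$$

for a universal constant $C$.

*Conversion.* Let $D_0$ consist of the controls and $\lfloor n/2\rfloor$ tasks, and put $n'=\lfloor n/2\rfloor+1$. Given a further task, insert it at a uniformly random position $j$ among these tasks, compute $\hat f$, and report $V=\hat f_j(x)$. By exchangeability and (8), the squared distance from this reference estimator to $f^*$, averaged over $x\sim P$, has expectation at most $32\|f^*-\tau\|^2+C\eta^2$.

Apply Theorem 6 for each $x$, with $f=f^*(\cdot,x)$ and the remaining $k=\lceil n/2\rceil$ tasks. Since $\mathcal E_k/k\le2\mathcal E_n/n$,

$$\mathbb E\|\hat\tau-\tau\|^2\le2\,\mathbb E\|\hat\tau-f^*\|^2+2\|f^*-\tau\|^2\le66\|f^*-\tau\|^2+2C\eta^2+14000\,\frac{\mathcal E_n}n .$$

The estimator does not depend on $f^*$, so we may take the infimum over $f^*\in\mathcal F$. Finally, $n'\ge n/2$ gives $r_{\rm all}(n'm)\le2\,r_{\rm all}(nm)$. ∎
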